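# A Power Law for Rank Minimization by SGD Noise in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast mini-batch stochastic gradient descent (SGD) with weight decay lowers the rank of a ReLU layer. We consider two-layer classifiers with fixed output weights, trained on $m$ high-dimensional Gaussian inputs with arbitrary labels, using batch size $B$, learning rate $\eta$ and weight decay $\lambda$. For the Huber loss, Gaussian initialization and $B$ of order $\eta\lambda m$, the rank of a wide layer after $E$ epochs is $m^{1+o(1)}E^{-\gamma}$ with $\gamma\approx\eta\lambda(m-B)/B$. The rank therefore falls to the number of classes in polynomial time. The exponent $\gamma$ is the noise-to-signal ratio of the weights. With much larger batches, including full-batch training, the rank stays nearly full. With much smaller batches it is again polynomially large. For the square loss we prove polynomial-time collapse from every regular initialization, with the optimal exponent.

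## 1 Introduction

Networks trained by SGD with weight decay have two conspicuous properties: their weights never stop moving, and their weight matrices often end up close to low rank. Galanti and Poggio [2022] proposed that the two have a common cause. They predicted that smaller batches, larger learning rates and stronger weight decay all lower the rank, and that full-batch gradient descent (GD) leaves it high. It has remained unclear whether the noise itself removes rank from a nonlinear network in a reasonable time, and at what rate.

In this paper we answer both questions for ReLU networks on nearly orthogonal data. The key observation is that a ReLU gate acts as a ratchet. Neurons of the same class differ because they are inactive on different samples. A fluctuation of the weights occasionally opens a closed gate, the gradient keeps it open, and weight decay erases the difference that the gate had created. Counting these events gives a power law for the rank, whose exponent is the relative variance of the SGD noise.

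### 1.1 Related Work

Much of the theory of low-rank bias concerns minimizers or stationary points of a regularized objective [Timor et al., 2022, Jacot, 2023, Kuzborskij and Abbasi-Yadkori, 2025]. These points do not depend on the batch size. Galanti and Poggio [2022] and Chen et al. [2024] obtain low rank when batch gradients are small. Galanti et al. [2025] unroll the updates and bound the approximate rank by a logarithmic multiple of $B/(\eta\lambda)$, for very general architectures. In the regime where we prove collapse, their bound is at least of the order of the number of samples.

A second line of work studies the noise directly. Wang and Jacot [2023] prove that SGD makes one-way jumps to lower rank in deep linear networks, with a waiting-time bound that is exponential in $1/(\eta\lambda)$. Varre et al. [2024] treat a diffusion model of linear networks, and Chen et al. [2023] give local conditions under which such diffusions are attracted to simpler subnetworks. For ReLU networks, Liang et al. [2026] study the collapse of the effective width under noisy SGD, and Xu et al. [2026] study condensation under gradient flow. Zhao et al. [2026] study rare gate disagreements between nearly identical neurons, and use the fact that weight decay contracts neurons with common gates. To our knowledge, no earlier result gives matching upper and lower bounds on the rank of a nonlinear network as a function of time and batch size.

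Our setting follows Frei et al. [2023] and Kou et al. [2023], who bound the stable rank reached by unregularized GD on nearly orthogonal data. From Kou et al. [2023] we take the expansion of neurons in the training inputs and the observation that an open gate stays open. Our leave-one-out argument is a form of the cavity method [Mézard et al., 1987]. Wang and Aitchison [2024] emphasized the weight decay timescale measured in epochs, which separates our three regimes.

### 1.2 Contributions

We analyze discrete-time SGD on a fixed training set, with no injected noise and no diffusion approximation. Our results are:

- In Thm. 1 we prove the law $mE^{-\gamma}$ for the rank, with matching upper and lower bounds from Gaussian initialization.
- In Thm. 2 we show that the rank stays high when $B$ is much larger or much smaller than $\eta\lambda m$. Hence the rank is not monotone in the batch size. We also show that the bound $B/(\eta\lambda)$ is essentially attained for small batches.
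- In Thm. 3 we treat the square loss, where neurons interact through the residuals. We prove collapse from every regular initialization and show that the exponent cannot be improved.

## 2 Problem Setup

The inputs $x_1,\dots,x_m$ are drawn independently from $N(0,I_d/d)$. The labels $y_i\in[K]$ are arbitrary, but fixed before the inputs are drawn. We train a model $f_W:\mathbb R^d\to\mathbb R^K$ on one-hot targets, with the objective

$$L_S^\lambda(f_W)=\frac1m\sum_{i=1}^m\ell_i(W)+\lambda\|W\|_F^2,\qquad \ell_i(W)=\sum_{y=1}^K\phi\big(\mathbb 1[y_i=y]-f_W(x_i)_y\big).\tag{1}$$

For the *square loss*, $\phi(r)=r^2/2$. For the *Huber loss*, $\phi(r)=r^2$ when $|r|\le1/2$ and $\phi(r)=|r|-1/4$ otherwise.

### 2.1 Architecture and Training

**Network.** Each class has $h$ neurons, and the output weights are constant:

$$f_W(x)_y=\frac1{\sqrt h}\sum_{j=1}^h\sigma(\langle w_{y,j},x\rangle).\tag{2}$$

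Here $\sigma$ is the ReLU, $\sigma'(0)=0$, and $W\in\mathbb R^{Kh\times d}$ has rows $w_{y,j}$.

**Optimization.** At every step, each sample is drawn independently with probability $p=B/m$, where $1\le B\le m$. Writing $b_i(t)$ for the indicator that sample $i$ is drawn at step $t$,

$$W_{t+1}=(1-2\eta\lambda)W_t-\frac\eta B\sum_ib_i(t)\nabla\ell_i(W_t).\tag{3}$$

An epoch is $m/B$ steps, and $B=m$ gives GD. We write

$$\kappa=\eta/B,\qquad\delta=2\eta\lambda,\qquad q=1-\delta,\qquad\nu=\delta/p=2\eta\lambda m/B .$$

Thus $\nu$ is the amount of weight decay per epoch.

**Asymptotics.** We fix a constant $A\ge2$, as large as we wish, and let $m\to\infty$. We assume the following throughout.

- Every class has at least $m/A$ samples, $h\le m^A$, and $\kappa,\delta\in[m^{-A},1/4]$.
- Training lasts at most $m^A$ epochs.
- The dimension is $d=m^\Lambda$, for a fixed integer $\Lambda$ that is large enough in terms of $A$.
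- For the Huber loss, $\lambda m\ge\log m$ and $\kappa\le\log^{-2}m$.

We call the hyperparameters *critical* if $1/A\le\nu\le A$ and $B\le(1-1/A)m$. "With high probability" (w.h.p.) means with probability tending to one.

**Initialization.** In the *Gaussian* initialization, the entries of $\sqrt hW_0$ are independent $N(0,\omega^2)$ variables, with $m^{-A}\le\omega\le1/\log m$. We call an initialization *regular* if every row $v$ of $\sqrt hW_0$ satisfies $\|v\|\le d$ and $m^{-A}\le|\langle v,x_i\rangle|\le1/4$ for all $i$, and is active on at least a quarter of its own class. A regular initialization may depend on the data. After enlarging $A$, the Gaussian initialization is regular w.h.p.

**Rank.** We write $\operatorname{rank}(W)$ for the number of singular values of $W$ above $d^{-1/4}\|W\|$, where $\|\cdot\|$ is the operator norm. The exact threshold is unimportant. Our lower bounds count singular values above $m^{-C}\|W\|$, and our upper bounds discard only those below $m^Cd^{-1/2}\|W\|$, with $C$ independent of $\Lambda$.

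## 3 Theoretical Results

In Sec. 3.1 we compute the size of the SGD noise and explain informally how it determines the rank. In Sec. 3.2 we state the theorems. The proofs are in Appendices A–D.

### 3.1 The Size of SGD Noise

Suppose for the moment that the inputs are orthonormal and that each neuron is active on exactly its own class. All neurons of a class then approach a common vector proportional to $\sum_iX_i(t)x_i$, where the sum is over the class and

$$X_i(t+1)=qX_i(t)+b_i(t)\big(1-\kappa_*X_i(t)\big).\tag{4}$$

Here $\kappa_*=\kappa$ for the square loss. For the Huber loss $\kappa_*=0$, because our assumptions keep these residuals in the linear part of $\phi$. Computing the stationary mean and variance of Eq. 4 (see Lem. 3) gives

$$\frac{\mathbb E\|W-\mathbb EW\|_F^2}{\|\mathbb EW\|_F^2}\;=\;\gamma\;:=\;\frac{(1-p)\,\nu^2}{\nu(1+q)+\kappa_*(2q-\kappa_*)}.\tag{5}$$

This ratio vanishes only without weight decay or without mini-batches, in agreement with Galanti and Poggio [2022].

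Now restore the small inner products between the inputs. If a neuron is inactive on $x_k$, its preactivation there is proportional to $\sum_{i\ne k}\langle x_k,x_i\rangle X_i(t)$. This sum has a static part, which comes from the mean of $X_i$, and a fluctuating part, whose variance is $\gamma$ times as large. If the static part lies $x$ standard deviations below zero, each draw of $x_k$ opens the gate with probability about $e^{-x^2/(2\gamma)}$. The gate therefore survives $E$ epochs when $x^2>2\gamma\log E$. This holds for a fraction $E^{-\gamma}$ of the samples, and each of them contributes one unit of rank.

### 3.2 Rank Minimization

The following theorem shows that this calculation is correct.

**Theorem 1 (power law).** *Consider the Huber loss, Gaussian initialization and critical hyperparameters, so that*

$$\gamma=\frac{\eta\lambda\,(m-B)}{(1-\eta\lambda)\,B}.$$

*Fix $\epsilon>0$, let $m^\epsilon\le E\le m^A$, and let $t=\lfloor Em/B\rfloor$. Then w.h.p.*

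$$m^{-\epsilon}\min\{h,\;mE^{-\gamma}\}\;\le\;\operatorname{rank}(W_t)\;\le\;K+m^{1+\epsilon}E^{-\gamma}.\tag{6}$$

In particular, a wide layer takes $m^{1/\gamma+o(1)}$ epochs to reach rank $K$. The next theorem describes the two sides of the critical regime. We write $R=B/(2\eta\lambda)=m/\nu$ for the number of samples seen in one decay time.

**Theorem 2 (large and small batches).** *Consider Gaussian initialization and any given step $t\ge3\delta^{-1}\log d$.*

*(a) For the Huber loss, if $B=m$ or $R\ge m\log^3m$, then w.h.p.*

$$\operatorname{rank}(W_t)\ge c\min\{h,\;m/\log m\},$$

*where $c>0$ is a constant.*

*(b) For either loss, if $m^\epsilon\le R\le m^{1-\epsilon}$ for a fixed $\epsilon>0$, then w.h.p.*

$$m^{-\epsilon}\min\{h,\;R,\;\sqrt{m/R}\}\;\le\;\operatorname{rank}(W_t)\;\le\;O(R\log m).$$

In Thm. 1 the neurons of a class essentially do not interact. With the square loss they do, and the training loss can be an arbitrarily small constant. The exponent is still the noise-to-signal ratio.

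**Theorem 3 (square loss).** *Consider the square loss and critical hyperparameters with $\gamma\le1$, where $\gamma$ is given by Eq. 5. Fix $\epsilon>0$, let $m^\epsilon\le E\le m^A$, and let $t=\lfloor Em/B\rfloor$.*

*(a) If $E\ge m^{1/(2\gamma)+\epsilon}$, then from any regular initialization, w.h.p. $\operatorname{rank}(W_t)\le K+m^{1+\epsilon}E^{-\gamma}$.*

*(b) Take a regular initialization in which each neuron is inactive on exactly one sample of its class, and every sample occurs in this way. Then w.h.p.*

$$m^{1-\epsilon}E^{-\gamma}\le\operatorname{rank}(W_t)\le K+m^{1+\epsilon}E^{-\gamma}.$$

The initializations in (b) exist whenever $h\ge m$, because the inputs are nearly orthonormal. We now compare these results with the predictions of Galanti and Poggio [2022].

**Rank and batch size.** In the critical regime, smaller batches give smaller rank, and GD keeps the rank nearly full. Both facts are as predicted. However, *the trend reverses below $B\approx\eta\lambda m$*. For example, take the Huber loss with $\eta=1$, $\lambda=m^{-1/4}$ and $h=m$, and train for $m^2$ epochs:

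| Batch size $B$ | $\log^2m$ | $m^{3/4}$ | $m^{4/5}$ |
|---|---|---|---|
| Rank | $m^{1/4+o(1)}$ | at most $K$ | $m^{1-o(1)}$ |

More generally, for wide layers and $R\le m^{1/3}$, Thm. 2(b) shows that the bound of Galanti et al. [2025] is tight up to a factor $m^{o(1)}$.

**Rank and weight decay.** Weight decay plays two roles. It sustains the noise that opens the gates, and it erases the differences between neurons afterwards. Thm. 2(a) shows that *the second role alone does not produce low rank*.

**Rank and learning rate.** When $\eta\lambda\ll1$ and $B\ll m$, the exponent in Thm. 1 is approximately $\eta\lambda m/B$. Hence *doubling the learning rate replaces the number of epochs needed for collapse by its square root*. Halving the batch size has the same effect.

## 4 Conclusions

We determined the effect of SGD noise on the rank of a ReLU layer trained on nearly orthogonal data:

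- The rank decays as a power of the training time, and the exponent is the noise-to-signal ratio of the weights.
- SGD reaches rank $K$ in polynomial time on problems where GD keeps the rank nearly full.
- The collapse occurs when one decay time is comparable to one epoch, and it fails on both sides of this regime.

The analysis has several limits. The output weights are fixed, the dimension is a large power of $m$, and the batches are sampled independently. Cross-entropy is not covered. For the square loss, our lower bound uses the initialization of Thm. 3(b), and we have not proved it for Gaussian initialization. Whether Eq. 5 also predicts the decay of rank in deep networks is open.

## A Analyzing the Gates

**Conventions.** The constants $c,C>0$ depend only on $A$, and $\mathrm{poly}$ denotes a factor $m^C$. We take $\Lambda$ so large that all such factors below are at most $d^{1/100}$. Constants in $O(\cdot)$ may depend on $\Lambda$. A quantity is *negligible* if its absolute value is at most $\mathrm{poly}\cdot d^{-1/8}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $m$. Let $N$ be the least integer with $q^N\le d^{-1/8}$. For critical hyperparameters, $N$ steps are $\Theta(\log m)$ epochs.

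The $K$ outputs evolve separately, so we fix one, call it $f$, and let $P$ be its class and $n=|P|$. Put $v_j=\sqrt h\,w_j$, $z_{ji}=\langle v_j,x_i\rangle$ and $\psi_i=\phi'(\mathbb 1[i\in P]-f(x_i))$. By Eq. 3,

$$v_j(t)=q^tv_j(0)+\kappa\sum_i\xi_{ji}(t)x_i,\qquad \xi_{ji}(t+1)=q\xi_{ji}(t)+b_i(t)\psi_i(t)\mathbb 1[z_{ji}(t)>0],\tag{7}$$

with $\xi_{ji}(0)=0$.

**Cited results.** Besides standard concentration inequalities, we use the following.

- **(T1)** Write the Gram matrix of the inputs as $I+d^{-1/2}\tilde g$. If $d/m^3\to\infty$, then $\tilde g$ is at total variation distance $o(1)$ from a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it [Jiang and Li, 2015, Bubeck et al., 2016].
- **(T2)** Let $Y$ be a sum of independent centered variables bounded by $a$, with variance $\Sigma$. If $x\to\infty$ and $xa/\sqrt\Sigma\to0$, then $\log\mathbb P(Y>x\sqrt\Sigma)=-(1+o(1))x^2/2$. These are Kolmogorov's exponential bounds [Stout, 1974, Thm. 5.2.2].
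- **(T3)** Consider an adapted sequence of positive semidefinite $r\times r$ matrices of norm at most $a$. The probability that the sum of their conditional expectations is $\succeq\mu I$, while their sum is not $\succeq\mu I/2$, is at most $re^{-\mu/(8a)}$ [Tropp, 2011].

**The data.** By (T1) we may treat $\tilde g$ as Gaussian. Under Gaussian initialization we may also treat the $z_{ji}(0)$ as independent $N(0,\omega^2)$ variables, independent of $\tilde g$. Indeed, their conditional law is w.h.p. within Kullback–Leibler divergence $\mathrm{poly}/d$ of this one.

Let $g$ be the restriction of $\tilde g$ to $P\times P$ with its diagonal set to zero. Let $g_k$ be its $k$th row, and put

$$S_k=\langle g_k,\mathbf 1\rangle,\qquad H(x)=\{k\in P:S_k\le-x\sqrt n\}.$$

- **(G1)** W.h.p., $\max|\tilde g_{ik}|\le C\sqrt{\log m}$ and $\|g\|\le C\sqrt m$.
- **(G2)** W.h.p., every row satisfies $\|g_k\|^2=(1+o(1))n$ and has at least $7n/8$ entries of modulus above $0.1$. Hence $\sum_{i\in I}g_{ki}^2\ge cm$ whenever $|I|\ge n/4$.
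- **(G3)** For $x\ge0$, $\mathbb E|H(x)|\le ne^{-x^2/2}$. Let $\bar\Phi$ be the standard normal tail. If $n\bar\Phi(x)\to\infty$, then $\mathbb E|H(x)|$ and, w.h.p., $|H(x)|$ both equal $(1+o(1))n\bar\Phi(x)$.

The last claim holds because $(S_k)_k$ has the law of $(\sqrt{n-2}\,Z_k+Z_0)_k$, for independent standard normal variables $Z_0,Z_k$.

**The batches.** Let $X_i(t)=\sum_{s<t}q^{t-1-s}b_i(s)$. Its mean and variance are at most $1/\nu$. By Bernstein's inequality and union bounds, the following hold w.h.p. throughout training.

- **(B1)** Every sample is drawn in every stretch of $Cp^{-1}\log m$ steps.
- **(B2)** $|X_i(t)-\mathbb EX_i(t)|\le C\big(\sqrt{\nu^{-1}\log m}+\log m\big)$.
- **(B3)** If $\nu\ge1/A$, no sample is drawn more than $\log^2m$ times in any $16N$ consecutive steps.

We say that neuron $j$ *acquires* $i\in P$ at the first step at which $i$ is drawn and $z_{ji}>0$. Let $D_j(t)\subset P$ be the set of samples that $j$ has not acquired before step $t$.

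**Lemma 1.** *From a regular or Gaussian initialization, the following hold w.h.p. throughout training.*

*(a) We have $|\psi_i|\le1$ and $|z_{ji}(t)-q^tz_{ji}(0)-\kappa\xi_{ji}(t)|\le\zeta$, where $\zeta=\mathrm{poly}\cdot d^{-1/2}$. For $i\notin P$, $|\xi_{ji}(t)|\le\mathrm{poly}\cdot(q^t+d^{-1/2})$. For $i\in P$, $\psi_i\ge\delta/4$, and $\psi_i=1$ for the Huber loss.*

*(b) Let $\nu\le A$. After $j$ acquires $i$, both $z_{ji}$ and $\xi_{ji}$ stay above $1/\mathrm{poly}$. A sample $i\in P$ with $z_{ji}(0)>0$ is acquired at its first draw, which precedes step $N$. No other sample is acquired up to step $2N$.*

*Proof.* (a) We use induction on $t$. If $|\psi_i|\le1$ at all earlier steps, then $|\xi_{ji}|\le1/\delta$, and (G1) gives the bound $\zeta$. Put $u_{ji}=q^tz_{ji}(0)+\kappa\xi_{ji}$ and $F_i=h^{-1}\sum_j\sigma(u_{ji})$. Then

$$|f(x_i)-F_i|\le\zeta,\qquad F_i(t+1)\le qF_i(t)+\kappa\, b_i(t)\max\{\psi_i(t),0\}.$$

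For $i\notin P$ we have $\psi_i\le0$. So $F_i(t)\le q^t/4$ and $|\psi_i(t)|\le q^t/2+2\zeta$. Summing in Eq. 7 gives the bound on $\xi_{ji}$.

For $i\in P$ and the square loss, $F_i(t)\le1-\delta/2$ implies $\psi_i\in[\delta/4,1]$ and

$$F_i(t+1)\le(q-\kappa)F_i(t)+\kappa+\kappa\zeta\le q+\zeta\le1-\delta/2 .$$

For $i\in P$ and the Huber loss, (B2) gives $F_i\le\frac14+\kappa X_i\le\frac14+C\big(\frac1{\lambda m}+\kappa\log m\big)\le\frac13$. Hence $\psi_i=1$.

(b) If $i\in P$ is drawn while $z_{ji}>0$, then after that step $u_{ji}\ge\kappa\delta/4-\zeta$ and $\xi_{ji}\ge\delta/4$. By (B1), until the next draw both are multiplied by at least $q^{Cp^{-1}\log m}\ge m^{-2C\nu}\ge1/\mathrm{poly}$. So $z_{ji}\ge u_{ji}-\zeta\ge1/\mathrm{poly}$ until then, and the argument repeats. The same estimate applies before the first draw when $z_{ji}(0)>0$, and that draw precedes $N$ because $\Lambda$ is large. If $z_{ji}(0)<0$, then $q^t|z_{ji}(0)|\ge d^{-1/4}/\mathrm{poly}>\zeta$ for $t\le2N$. □

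From now on, $\xi_j$ denotes the vector $(\xi_{ji})_{i\in P}$. By Lem. 1, if $\nu\le A$, $t\ge N$ and $k\in D_j(t)$, then

$$\kappa^{-1}\sqrt d\,z_{jk}(t)=a_{jk}(t)+\langle g_k,\xi_j(t)\rangle+\text{negligible},\qquad a_{jk}(t):=\kappa^{-1}\sqrt d\,q^tz_{jk}(0).\tag{8}$$

Here $a_{jk}(t)<0$, and $a_{jk}(t)\ge-1$ once $t\ge16N$. We call a pair $(j,k)$ *altered* if $z_{jk}(0)<0$ and $j$ has acquired $k$.

**Lemma 2.** *Let $\nu\le A$. The following hold w.h.p.*

*(a) For $t\ge32N$, $\operatorname{rank}(W_t)$ is at most the sum over the classes of $1+|\bigcup_jD_j(t-16N)|$.*

*(b) Consider the Huber loss, Gaussian initialization and $t\ge16N$. Let $H\subset P$ be determined by $g$, with $|H|\to\infty$, and let $r\le\min\{h,|H|\}$. If only a fraction $o(1)$ of the pairs in $[r]\times H$ are altered by step $t$, then $\operatorname{rank}(W_t)\ge cr$.*

*Proof.* For $t\ge16N$, Lem. 1 gives $1/\mathrm{poly}\le\|W_t\|\le\mathrm{poly}$.

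(a) If $i\in P$ lies outside the union, all neurons received the same updates along $x_i$ in the last $16N$ steps. Their coefficients $\xi_{ji}(t)$ therefore agree up to $\mathrm{poly}\cdot d^{-2}$. By Eq. 7 and Lem. 1(a), every $v_j(t)$ is within $\mathrm{poly}\cdot d^{-1/2}$ of the span of one common vector and the inputs in the union.

(b) Define $\Gamma_{jk}=\xi_{jk}(t)/X_k(t)\in[0,1]$ on $[r]\times H$. On unaltered pairs it equals $\mathbb 1[z_{jk}(0)>0]$. The matrix of initial signs has independent uniform $\pm1$ entries. Its squared Frobenius norm is $r|H|$, and its operator norm is w.h.p. at most $C\sqrt{|H|}$. So it has at least $cr$ singular values above $\sqrt{|H|/2}$.

The matrix $2\Gamma$ differs from it by a matrix of rank one and a matrix of squared Frobenius norm $o(r|H|)$. By Weyl's inequalities, $\Gamma$ has at least $cr/2-1$ singular values above $1$. By Lem. 1,

$$(z_{jk}(t))_{j\le r,\,k\in H}=\kappa\,\Gamma\operatorname{diag}(X_k(t))+O(\mathrm{poly}\cdot d^{-1/2}),\qquad X_k(t)\ge1/\mathrm{poly}.$$

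The input matrix has norm at most $2$, so $W_t$ has at least $cr/2-1$ singular values above $1/\mathrm{poly}$. Its rank is also at least one, and the claim follows with a smaller $c$. □

The next lemma describes the noise while the gates are frozen. For $\pi\in[0,1]$, let $X_i^\pi$ start from zero at a given step and follow Eq. 4 with $\kappa_*\pi$ in place of $\kappa_*$.

**Lemma 3.** *Assume critical hyperparameters. After $s\ge N$ steps, the mean and variance of $X_i^\pi$ are, up to negligible errors,*

$$M_\pi=\frac1{\nu+\kappa_*\pi},\qquad V_\pi=\frac{(1-p)\nu^2M_\pi^2}{\nu(1+q)+\kappa_*\pi(2q-\kappa_*\pi)}.$$

*Both lie in $[c,C]$ and are $C$-Lipschitz in $\pi$, and $V_1=\gamma M_1^2$.*

*Fix $g$ satisfying (G1) and (G2), a set $I\subset P\setminus\{k\}$ with $|I|\ge n/4$, numbers $\pi_i\in[0,1]$, and $s\in[N,2N]$. Put*

$$Y=\sum_{i\in I}g_{ki}\big(X_i^{\pi_i}-M_{\pi_i}\big),\qquad\Sigma=\sum_{i\in I}g_{ki}^2V_{\pi_i}.$$

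*Then $\mathbb P(Y>x\sqrt\Sigma)=e^{-x^2/2}m^{o(1)}$, uniformly in these choices and in $0\le x\le O(\sqrt{\log m})$.*

*Proof.* Put $\theta=\kappa_*\pi$. In one step, the mean $M$ and the variance $V$ become

$$(q-p\theta)M+p\qquad\text{and}\qquad\mathbb E(q-\theta b_i)^2\,V+p(1-p)(1-\theta M)^2 .$$

Each recursion contracts by a factor of at most $q$. Their fixed points are $M_\pi$ and $V_\pi$, because $1-\theta M_\pi=\nu M_\pi$ and $1-\mathbb E(q-\theta b_i)^2=p[\nu(1+q)+\theta(2q-\theta)]$.

The variables $X_i^{\pi_i}$ are independent, nonnegative, and at most the number of draws of $i$. Truncating them at $\log^2m$ changes probabilities and the first two moments by less than any power of $1/m$. The terms of $Y$ are then bounded by $\log^3m$, while $\Sigma\ge cm$. So (T2) gives the claim when $x\to\infty$. Monotonicity in $x$ gives it for bounded $x$. □

## B Proof of the Power Law

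Throughout this appendix we use the Huber loss and Gaussian initialization, with $\nu\le A$.

**Leaving one sample out.** In the *reduced process*, neuron $j$ acquires $k\in D_j(t)$ at step $t$ if and only if

$$b_k(t)=1\qquad\text{and}\qquad a_{jk}(t)+\langle g_k,\xi_j(t)\rangle>0,$$

and $\xi_{ji}(t+1)=q\xi_{ji}(t)+b_i(t)\mathbb 1[i\notin D_j(t+1)]$. The *$k$-deleted process* is the same, except that $k$ is never acquired. It is independent of $g_k$ and of the draws of $k$. It agrees with the reduced process of neuron $j$ as long as $k\in D_j$.

W.h.p., the reduced process coincides with SGD. Up to step $2N$, both follow the initial signs. Suppose that they first disagree later, at $(j,k,t)$. By Eq. 8, $a_{jk}(t)+\langle g_k,\xi_j(t)\rangle$ is then negligible. Here $\xi_j(t)$ is the vector of the $k$-deleted process, and its norm is at least $1/\mathrm{poly}$. Since $g_k$ is Gaussian and independent of that vector, this event has negligible probability. A union bound over $(j,k,t)$ proves the claim.

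We now work with the reduced process. The same independence shows that for any polynomially large family of pairs $(k,u)$, where the vector $u$ is determined by the $k$-deleted process and the batches, w.h.p.

$$|\langle g_k,u\rangle|\le C\|u\|\sqrt{\log m}.\tag{9}$$

For the rest of this appendix the hyperparameters are critical. Since $\kappa_*=0$, we have $M_\pi=M_1$ and $V_\pi=V_1$ for all $\pi$.

**Lemma 4.** *Fix $\beta\in(0,1)$ and let $0\le x\le O(\sqrt{\log m})$. W.h.p., the following holds for every $j$ and every interval $[t,t']$ with $t\ge16N$. Suppose that the interval spans at least $m^\beta e^{x^2/2}$ epochs, and that $j$ acquires at most $m^{1-\beta}$ samples in it. Then, with $I=P\setminus D_j(t)$, every $k\in D_j(t')$ satisfies*

$$\langle g_k,\mathbf 1_I\rangle\le-x\Big(\gamma\sum_{i\in I}g_{ki}^2\Big)^{1/2}+\sqrt m .$$

*Proof.* Cut the interval into periods of $2N$ steps. In each period, restart the variables $X_i^1$ from zero, and evaluate the sum $Y$ of Lem. 3 at the first draw of $k$ in the second half of the period. Such a draw exists with probability at least $1/2$, independently of the other samples.

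Condition on $g$ and on the history before $t$. The periods are then independent, and each has $Y>x\sqrt\Sigma$ with probability $e^{-x^2/2}m^{o(1)}$. There are at least $m^{\beta-o(1)}e^{x^2/2}$ periods, so w.o.p. this happens in one of them, say at step $s$. We take a union bound over $j,k,t,t'$.

Consider the vector $u=\xi_j(s)-(X_i^1\mathbb 1[i\in I])_i$. Its entries are negligible on $I$, at most $C\log m$ on the newly acquired samples, and zero elsewhere. Since $k\in D_j(t')$, it can be computed from the $k$-deleted process. Eq. 9 thus gives $\langle g_k,u\rangle=o(\sqrt m)$. The sample $k$ was drawn at step $s$ and not acquired, so

$$M_1\langle g_k,\mathbf 1_I\rangle+x\sqrt\Sigma\le o(\sqrt m).$$

Dividing by $M_1$ proves the claim. □

**Lemma 5.** *For every $\alpha\in(0,1)$ there is $\beta>0$ such that w.h.p. $\max_j|D_j(t_1)|\le m^{1-\beta}$, where $t_1=\lceil m^\alpha/p\rceil$.*

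*Proof.* Let $\beta_0=\alpha/4$. Split $[16N,t_1]$ into $\lceil m^{\beta_0}\rceil$ intervals of at least $m^{2\beta_0}$ epochs each. In one of them, $j$ acquires at most $m^{1-\beta_0}$ samples. Let $D$ be the value of $D_j$ at its start, and suppose that $|D|\ge2m^{1-\beta_0}$. By Lem. 4 with $x^2=2\beta_0\log m$, together with (G2), at least half of the samples $k\in D$ satisfy

$$\langle g_k,\mathbf 1_{P\setminus D}\rangle\le-\sqrt{c\beta_0\,n\log m}.$$

For a fixed set $D$, these sums are independent Gaussians of variance at most $n$. So this event has probability at most $2^{|D|}m^{-c\beta_0|D|/4}$. There are at most $(em/|D|)^{|D|}$ sets of each size. Hence w.h.p. no set with $|D|\ge m^{1-c\beta_0/8}$ has this property. Since $D_j(t_1)\subset D$, the claim follows. □

*Proof of Thm. 1.* We may assume that $\epsilon<1$.

**Upper bound.** Apply Lem. 5 with $\alpha=\epsilon/2$, and decrease $\beta$ so that $\beta\le\epsilon/(2A)$. Then apply Lem. 4 to the interval $[t_1,t-16N]$, with $e^{x^2/2}=Em^{-\beta}/2$.

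Let $k\in D_j(t-16N)$. By Eq. 9, $\langle g_k,\mathbf 1_I\rangle=S_k+o(\sqrt m)$. By (G1) and (G2), $\sum_{i\in I}g_{ki}^2=(1+o(1))n$. Therefore

$$\bigcup_jD_j(t-16N)\subset H\big((1-o(1))x\sqrt\gamma\big).$$

By (G3) and Markov's inequality, w.h.p. this set has at most $m^{1+o(1)}(Em^{-\beta})^{-\gamma}$ elements. Since $\gamma\le A$, Lem. 2(a) gives the upper bound in Eq. 6.

**Lower bound.** We may assume that $\min\{h,mE^{-\gamma}\}\ge m^\epsilon$, since the rank is at least one. Now let $x^2=2\gamma\log E+\epsilon\log m$ and $H=H(x)$. By (G3), w.h.p. $|H|=m^{1-\epsilon/2+o(1)}E^{-\gamma}$.

Let $u=\xi_j(s)$ be a vector of the $k$-deleted process, and let $\bar u$ be the average of its $n-1$ entries. Given $u$ and $S_k$, the variable $\langle g_k,u\rangle$ is Gaussian with mean $\bar uS_k$ and variance $\|u-\bar u\mathbf 1\|^2$. So, on the event $k\in H$,

$$\mathbb P\big(\langle g_k,u\rangle>0\mid u,S_k\big)\le e^{-x^2/(2\gamma(u))},\qquad\gamma(u):=\frac{\|u-\bar u\mathbf 1\|^2}{n\bar u^2}.$$

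We next bound $\gamma(u)$. By Lem. 3, truncation and Hoeffding's inequality, for all $s\ge N$ the numbers $X_i(s)$ have empirical mean $M_1+o(1)$ and empirical variance $V_1+o(1)$. This holds w.h.p. both over $P$ and over the initially active set of each neuron.

We have $0\le u_i\le X_i(s)$, with equality on the right when $z_{ji}(0)>0$. Hence $\gamma(u)\le C$ for $s\ge2N$. Apply Lem. 5 with a small $\alpha$. For $s\ge t_1+N$ and $k\in D_j(s)$, the vector $u$ agrees with $X(s)$ up to a negligible error outside $m^{1-\beta}$ coordinates. By (B2), $\gamma(u)\le\gamma+o(1)$ at these steps.

Call $(j,k)$ *bad* if $k$ is drawn at some step $s\in[2N,t]$ at which these bounds on $\gamma(u)$ hold and $\langle g_k,u\rangle>0$. W.h.p. every altered pair is bad. The draws of $k$ are independent of $u$ and $g_k$. So, given $k\in H$, the pair is bad with probability at most

$$2m^\alpha e^{-x^2/(2C)}+2E\,e^{-x^2/(2\gamma+o(1))}.$$

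This is $o(1)$ when $\alpha<\epsilon/(2C)$.

Let $r=\min\{h,\lfloor m^{1-2\epsilon/3}E^{-\gamma}\rfloor\}$. By Markov's inequality and (G3), w.h.p. only a fraction $o(1)$ of $[r]\times H$ is altered. Lem. 2(b) gives $\operatorname{rank}(W_t)\ge cr$, which proves the lower bound. □

## C Analyzing Large and Small Batches

Note that $3\delta^{-1}\log d\ge16N$ for large $m$.

*Proof of Thm. 2(a).* We use the reduced process of Appendix B. Let $x^2=\log\log m$ and $H=H(x)$. By (G3), w.h.p. $|H|\ge m/\log m$.

Fix $(j,k)$, and let $I(s)$ be the set acquired up to and including step $s$ in the $k$-deleted process. These sets increase with $s$ and are independent of $g_k$. Given $S_k$, the variables

$$\langle g_k,\mathbf 1_{I(s)}\rangle-|I(s)|\,S_k/(n-1)$$

are therefore values of one Gaussian random walk bridge of length $n-1$. With probability at least $1-e^{-cx^2}=1-o(1)$, all of them are at most $x\sqrt n/20$.

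Put $\hat\xi(s)=p\sum_{s'<s}q^{s-1-s'}\mathbf 1_{I(s')}$. The weights in this sum total at most $1/\nu$. For $s\ge2N$, Lem. 1(b) gives $\|\hat\xi(s)\|_1\ge n/(5\nu)$. If $k\in H$ and the bridge bound holds, it follows that

$$\langle g_k,\hat\xi(s)\rangle\le-\frac{x\sqrt n}{10\nu}\qquad\text{for all }s\ge2N .$$

If $i$ is acquired at step $\tau<s$, then

$$\xi_{ji}(s)-\hat\xi_i(s)=(X_i-\mathbb EX_i)(s)-q^{s-\tau}(X_i-\mathbb EX_i)(\tau).$$

This vanishes when $B=m$. Otherwise $\nu\le\log^{-3}m$, and (B2) bounds it by $C\sqrt{\nu^{-1}\log m}$. By Eq. 9,

$$|\langle g_k,\xi_j(s)-\hat\xi(s)\rangle|\le C\sqrt{n/\nu}\,\log m=o(\sqrt n/\nu).$$

So a pair with $k\in H$ is not altered unless its bridge bound fails. Markov's inequality and Lem. 2(b), with $r=\min\{h,\lfloor m/\log m\rfloor\}$, complete the proof. □

*Proof of Thm. 2(b).* Here we use the Gaussian inputs directly. Let $r=\lceil m^{-\epsilon}\min\{h,R,\sqrt{m/R}\}\rceil$, so that $r\le2m^{-\epsilon}R$ and $r\sqrt{R/m}\le2m^{-\epsilon/2}$.

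Let $U_t$ be the set of samples drawn in the $16N$ steps before $t$. W.o.p. $|U_t|\le u$ for some $u=O(R\log m)$. The coefficients $\xi_{ji}(t)$ with $i\notin U_t$ are at most $\mathrm{poly}\cdot d^{-2}$ in modulus.

W.h.p., the Gram matrix of all the vectors $x_i$ and $v_j(0)/(\omega\sqrt d)$ lies between $I/2$ and $2I$. Put $\mu_t^2=q^{2t}\omega^2d+\kappa^2R$. Let $Q(t)$ be the Gram matrix of $v_1(t),\dots,v_r(t)$, and let $\Xi(t)=(\xi_{ji}(t))_{j\le r,\,i\le m}$. By Eq. 7 and (B3),

$$\max_j\|v_j(t)\|^2\le\mu_t^2\log^6m,\qquad Q(t)\succeq\tfrac12\big(q^{2t}\omega^2d\,I+\kappa^2\,\Xi(t)\Xi(t)^\top\big).\tag{10}$$

We prove by induction that

$$Q(t)\succeq\mu_t^2(\log m)^{-10}\,I.\tag{11}$$

For $t\le n_0:=\lceil1/\delta\rceil$, the first term of $\mu_t^2$ dominates, and Eq. 10 suffices. Let $t>n_0$, and assume Eq. 11 at every earlier step $s$.

**The gates are linearly independent.** Let $G_i(s)=(\mathbb 1[z_{ji}(s)>0])_{j\le r}$, and let $\rho$ be the correlation matrix of $Q(s)$. We claim that for all $j,l\le r$,

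$$\frac1{|P\setminus U_s|}\sum_{i\in P\setminus U_s}G_{i}(s)_j\,G_{i}(s)_l=\frac14+\frac{\arcsin\rho_{jl}}{2\pi}+O\big(\sqrt{R/m}\,\log m\big).\tag{12}$$

Fix a set $U$ of at most $u$ samples, and condition on their inputs and on the initialization. Consider intersections of two affine half-spaces whose normals lie in the span of these inputs, $v_j(0)$ and $v_l(0)$. This class has VC dimension $O(u)$. The probability that some frequency over $P\setminus U$ deviates from its expectation by more than $\varepsilon$ is at most $m^{O(u)}e^{-cm\varepsilon^2}$ [Vapnik and Chervonenkis, 1971]. For a suitable $\varepsilon=O(\sqrt{R/m}\log m)$, this survives a union bound over $U,j,l$.

The vectors $v_j(s)$ and $v_l(s)$ have norm at least $1/\mathrm{poly}$, and they lie within $\mathrm{poly}\cdot d^{-2}$ of such a span. So their gates are sandwiched between half-spaces of the class whose probabilities differ negligibly. The Gaussian orthant formula now gives Eq. 12.

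By Eqs. 10 and 11, $|\rho_{jl}|\le1-(\log m)^{-16}$ for $j\ne l$. All entrywise powers of $\rho$ are positive semidefinite. Those of order at least $\log^{17}m$ are $\succeq I/2$, by diagonal dominance. The Taylor coefficients of $\arcsin$ are nonnegative, and the coefficient of each odd order $k$ is at least $ck^{-3/2}$. Hence $(\arcsin\rho_{jl})_{j,l}\succeq c(\log m)^{-8.5}I$. The error in Eq. 12 has operator norm $O(m^{-\epsilon/2}\log m)$, so

$$\sum_{i\in P\setminus U_s}G_i(s)G_i(s)^\top\succeq cm(\log m)^{-8.5}I .$$

**The gates enter the weights.** By (T3) with $a=r$, w.o.p.

$$\sum_{s=t-n_0}^{t-1}\;\sum_{i\in P\setminus U_s}b_i(s)\,G_i(s)G_i(s)^\top\succeq cR(\log m)^{-8.5}I .$$

W.o.p., at most $CR^2/m+\log^2m$ samples are drawn more than once in these $n_0$ steps. Each of them appears at most once in the sum. Removing them changes the sum by $O(Rm^{-\epsilon/2})$ in norm.

For each remaining term $(s,i)$, the $i$th column of $\Xi(t)$ equals $q^{t-1-s}\psi_i(s)G_i(s)$ up to a negligible error. Here $q^{t-1-s}\ge1/4$. Also $\psi_i(s)\ge1/2$, because $i\notin U_s$ implies $f(x_i)\le1/4+o(1)$. Thus $\Xi(t)\Xi(t)^\top\succeq cR(\log m)^{-8.5}I$, and Eq. 10 gives Eq. 11 at step $t$.

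Eqs. 10 and 11 show that $W_t$ has $r$ singular values above $\|W_t\|/\mathrm{poly}$, which is the lower bound. The upper bound is the argument of Galanti et al. [2025]. For $t\ge16N$, every row of $W_t$ is within $\mathrm{poly}/d$ of the span of the inputs in $U_t$, while $\|W_t\|\ge1/\mathrm{poly}$. □

## D Analyzing the Square Loss

With the square loss, deleting a sample from one neuron no longer produces independence. Instead we condition on the data and use only the randomness of the batches. We measure progress by the nonincreasing quantity

$$\Psi_j(t)=|D_j(t)|+\frac1h\sum_l|D_l(t)| .$$

**Lemma 6.** *Assume the square loss, critical hyperparameters and a regular initialization. W.h.p., the following holds for all $t\ge N$, $s\in[t+N,t+2N]$, $j$ and $k\in D_j(s)$. Let $\pi_i$ be the fraction of neurons that acquired $i$ before step $t$, and start $X_i^{\pi_i}$ from zero at step $t$. Put*

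$$T_{jk}(s)=\sum_{i\in P\setminus D_j(t)}g_{ki}X_i^{\pi_i}(s).$$

*Then*

$$\big|\kappa^{-1}\sqrt d\,z_{jk}(s)-a_{jk}(s)-T_{jk}(s)\big|\le\big(\Psi_j(t)-\Psi_j(s)\big)\log^5m+1 .$$

*Proof.* Let $\bar\xi_i=h^{-1}\sum_l\xi_{li}$. By Lem. 1, from step $N$ on we have $\psi_i=1-\kappa\bar\xi_i+e_i\in[0,1]$ for $i\in P$, with $e_i$ negligible. Put $\rho_i=\bar\xi_i-\pi_iX_i^{\pi_i}$. Let $\pi_i'$ be the fraction of neurons that have acquired $i$ by the end of the current step. One step acts as follows, where the second line holds for $i\in P\setminus D_j(t)$:

$$\rho_i\mapsto(q-b_i\kappa\pi_i)\rho_i+b_i\pi_ie_i+b_i(\pi_i'-\pi_i)\psi_i,$$

$$\xi_{ji}-X_i^{\pi_i}\mapsto q\big(\xi_{ji}-X_i^{\pi_i}\big)+b_i(e_i-\kappa\rho_i).$$

After $N$ steps, the initial values contribute a negligible amount. By (B3), $i$ is drawn at most $\log^2m$ times. So $|\xi_{ji}(s)-X_i^{\pi_i}(s)|$ is at most $\log^4m$ times the total increase in the fraction of neurons that have acquired $i$, plus a negligible error. Summed over $i$, these increases equal the decrease of $h^{-1}\sum_l|D_l|$.

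Each sample in $D_j(t)\setminus D_j(s)$ has $\xi_{ji}(s)\le\log^2m$, and the remaining coefficients vanish. Eq. 8 and (G1) complete the proof. □

*Proof of Thm. 3.* In the notation of Lems. 3 and 6, with $I=P\setminus D_j(t)$,

$$T_{jk}=M_1S_k+\langle g_k,\Delta\rangle+Y,\qquad\Delta_i=M_{\pi_i}\mathbb 1[i\in I]-M_1.\tag{13}$$

We have $\sum_i(1-\pi_i)\le\Psi_j(t)$, and $M_\pi$ and $V_\pi$ are Lipschitz in $\pi$. Hence $\|\Delta\|_\infty\le C$ and $\|\Delta\|_1\le C\Psi_j(t)$. Moreover $\Sigma\ge cm$ always, and $\Sigma=(1+o(1))V_1n$ when $\Psi_j(t)=O(m/\log^2m)$.

From step $16N$ on, cut time into periods of $2N$ steps. We say that $k$ *fires* for $j$ in a period if it is drawn in the second half of the period and $T_{jk}>\sqrt m$ at the first such draw. Let $L=\lfloor\sqrt m/\log^6m\rfloor$. By Lem. 6, if $\Psi_j$ drops by at most $8L$ during a period, then every sample that fires for $j$ has been acquired by the end of that period.

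**Stage 1: reducing every $|D_j|$ to $4L$.** For each power of two $J\in[2L,m]$, put $x_J^2=2\log(m\log^2m/J)$. By (G3), Markov's inequality and a union bound, w.h.p. $|H(x_J)|\le J/4$ for all these $J$.

Suppose that at the start of a period $\max_l|D_l|\le2J$ and $|D_j|>J$. By (G1), $\|g\Delta\|^2\le CmJ$. So $|\langle g_k,\Delta\rangle|\le C\sqrt m$ for all but $J/4$ indices $k$, after enlarging $C$. We can therefore choose $L$ samples in $D_j\setminus H(x_J)$ that satisfy this bound.

By Eq. 13 and Lem. 3, each chosen sample fires with conditional probability at least

$$\theta_J=(J/m)^{1/\gamma}m^{-o(1)} .$$

For $J\le m/\log^2m$, this uses $\Sigma=(1+o(1))\gamma M_1^2n$. For larger $J$, it uses only $\Sigma\ge cm$ and $x_J^2=O(\log\log m)$.

Let $Z\le L$ be the number of chosen samples that fire. Then $\Psi_j$ drops by at least $Z$ in the period, since either it drops by more than $8L$ or all $Z$ samples are acquired. We have $\Psi_j\le4J$, and $Z/L$ has conditional mean at least $\theta_J$. By (T3) with $r=1$, w.o.p. $|D_j|\le J$ after $(J/L)\theta_J^{-1}\log^2m$ periods. This holds for all $j$ simultaneously.

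We now sum over $J$. Since $\gamma\le1$, the total time is at most $(m/L)^{1/\gamma}m^{o(1)}=m^{1/(2\gamma)+o(1)}$ epochs. After that time, $\max_j|D_j|\le4L$.

**Stage 2: the upper bounds.** Now $\Psi_j\le8L$ for every $j$. In part (b), this already holds from step $N$. By (G1), $\langle g_k,\Delta\rangle=o(\sqrt m)$ for every $k$. So Lem. 6 and Eq. 13 give

$$\kappa^{-1}\sqrt d\,z_{jk}(s)=a_{jk}(s)+M_1S_k+Y+o(\sqrt m),\qquad\Sigma=(1+o(1))\gamma M_1^2n.\tag{14}$$

From here on, $t=\lfloor Em/B\rfloor$. Choose $x$ with $e^{x^2/(2\gamma)}=Em^{-\epsilon/2}$. By Lem. 3, every $k\in D_j\setminus H(x)$ fires in each period with conditional probability at least $m^{\epsilon/2-o(1)}/E$. At least $Em^{-o(1)}$ periods remain before step $t-16N$. Hence w.h.p. $\bigcup_jD_j(t-16N)\subset H(x)$.

By (G3) and Markov's inequality, w.h.p. $|H(x)|\le m^{1+\epsilon/2+o(1)}E^{-\gamma}$. Lem. 2(a) gives the upper bounds in (a) and (b).

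**The lower bound in (b).** We may assume that $mE^{-\gamma}\ge m^\epsilon$. Now let $x^2=2\gamma\log E+\epsilon\log m$, so that w.h.p. $|H(x)|=m^{1-\epsilon/2+o(1)}E^{-\gamma}$. For each $k\in H(x)$, choose a neuron $j(k)$ that is initially inactive on $k$. By Lem. 1(b), it does not acquire $k$ up to step $2N$.

At a later step $s$, apply Eq. 14 with the frozen variables started at $s-N$. Since $a_{j(k),k}<0$, an acquisition requires $b_k(s)=1$ and $Y\ge M_1x\sqrt n-o(\sqrt m)$. By Lem. 3, the probability that this happens at some step $s\le t$ is at most

$$tp\,e^{-x^2/(2\gamma)}m^{o(1)}=o(1).$$

By Markov's inequality, w.h.p. there is a set $H'\subset H(x)$ with $|H'|\ge|H(x)|/2$, such that $k\in D_{j(k)}(t)$ for every $k\in H'$.

All neurons that were initially active on $k$ share one coefficient $\xi_k^*\ge1/\mathrm{poly}$ along $x_k$. By Lem. 1(a),

$$\big(z_{j(k),k'}(t)\big)_{k,k'\in H'}=\kappa\,(\mathbf 1\mathbf 1^\top-I)\operatorname{diag}(\xi^*_{k'})+O(\mathrm{poly}\cdot d^{-1/2}).$$

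All singular values of $\mathbf 1\mathbf 1^\top-I$ are at least $1$. Thus $W_t$ has $|H'|$ singular values above $1/\mathrm{poly}$, while $\|W_t\|\le\mathrm{poly}$. It follows that $\operatorname{rank}(W_t)\ge|H'|\ge m^{1-\epsilon}E^{-\gamma}$. □
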